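\documentclass{article}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mult}{\operatorname{mult}}

\title{Harmonization with No Worst Scanner: One Bit per Voxel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that site invariance can cost far more than the worst scanner bound suggests, and we find the cost for linear scanners. Each scanner adds its own $k$ bias fields to an image with $q$ grey levels, and each delivers $\log_2 q$ bits per voxel. For $k=1$ the best invariant representation keeps between $1-1/q$ and $1$ bits per voxel. For $k\ge2$ it keeps $(1+o(1))q^{1-k}$ nats per voxel as $q\to\infty$. The optimal rate equals the density exponent of rank-$k$ Kakeya sets in $\mathbb{F}_q^n$. We thereby determine that exponent for every rank, asymptotically in $q$ and exactly for $q=2$, which answers two questions of Kopparty, Lev, Saraf and Sudan.
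\end{abstract}

Scans pooled from several sites carry the signature of the equipment. Harmonization methods learn a representation $Z$ of the scan $X$ that is independent of the site $S$, in the hope that it stays informative about a label $Y$. Moyer and Golland \cite{mg} state that when $I(Z;S)=I(Y;S)=0$, a prediction made from $Z$ has information at most $\min_s I(Y;X\mid S=s)$. They call this the worst scanner syndrome.\footnote{Their proof uses $p(z\mid y,s)=p(z\mid y)$, which is stronger than $I(Z;S)=0$. We do not rely on it. Our scanners are equally informative, so for them the bound follows from data processing.}

One might conclude that harmonization is safe when no scanner is bad. Indeed, for independent $Y$ and $S$, nothing is lost if the scan determines the label \cite{zhao}, and an encoder that knows the site need never lose more than $H(S)$ \cite{zamani}. A total loss is known to be possible if the whole channel from $Y$ to $Z$ must agree across sites \cite{kolchinsky}, but that constraint is much stronger than $I(Z;S)=0$.

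Here we study a family of scanners that each miss only $k$ of the $d+k$ symbols of the label. We find how far the worst scanner bound can be lowered for this family, and we construct harmonizers that nearly attain the new ceiling. For $8$-bit images of any size, the results in bits per voxel are as follows.

\begin{center}
\begin{tabular}{cccc}
\toprule
Bias fields $k$ & Worst scanner bound & Our ceiling & Our harmonizer\\
\midrule
$1$ & $8$ & $<0.998$ & $>0.996$\\
$2$ & $8$ & $<0.0057$ & $>0.0054$\\
\bottomrule
\end{tabular}
\end{center}

The cause is geometric. An invariant representation is informative only if planes in all directions can be made to overlap heavily, which is the finite field Kakeya problem. For lines ($k=1$) there are sharp density bounds \cite{dvir,dkss,bc}, maximal inequalities \cite{eot,dhar} and entropy formulations \cite{gr,sz}. In that case our contribution is the link to harmonization and a short proof with the exact constant. For $k\ge2$, the best bounds we know of \cite{klss} differ by a factor of about $2(k+1)$ in the exponent when $q$ is large. We close this gap.

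\section{Invariant Representations of Linear Scanners}

Let $F$ be the field with $q$ elements and let $d,k\ge1$. Logarithms are natural. The label $Y=(U,T)$ is uniform on $F^d\times F^k$. Here $U$ is a clean image with $d$ voxels, and $T$ lists $k$ amplitudes with which the subject couples to the equipment. The site $S$ is a uniform $d\times k$ matrix, independent of $Y$, whose columns are the scanner's bias fields. The scan is
\[
X=(S,V),\qquad V=U+ST .
\]
For prime $q$ this is integer arithmetic with wrap-around, as in a quantized phase image. The scan includes $S$, so our ceilings hold even for encoders that are told the site.

The variables $V,T,S$ are independent and uniform. Hence $I(Y;X\mid S=s)=I(Y;X)=d\log q$ for every $s$, and the worst scanner bound is $d\log q$.

A \emph{representation} is any random variable $Z$ for which $(Y,S)\to X\to Z$ is a Markov chain. It is \emph{invariant} if $I(Z;S)=0$. Put
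\[
G_d=\sup_{Z\text{ invariant}}I(Y;Z),\qquad R=\sup_d \frac{G_d}{d},\qquad \rho=\frac{q-1}{q^k}.
\]
For a random vector $W\in F^d$ and a random matrix $B\in F^{d\times k}$ with any joint law, define
\[
\Phi(W,B)=q^{-k}\sum_{t\in F^k}H(W+Bt).
\]

\medskip\noindent\textbf{Proposition 1:} For a representation $Z$, let $(W_z,B_z)$ have the law of $(-V,S)$ given $Z=z$. Then
\begin{equation}\label{eq:info}
I(Y;Z)=d\log q-\E_z\,\Phi(W_z,B_z).
\end{equation}
Moreover $G_d=d\log q-\min_W\Phi(W,S)$, where $W$ may have any conditional law given $S$. The minimum is attained by a function $W=c(S)$, and then $Z=V+c(S)$ is an optimal invariant representation.

\medskip\noindent\textbf{Proof:} Since $T$ is independent of $X$, it is independent of $(X,Z)$. So $I(Y;Z)=d\log q-H(U\mid T,Z)$, and $-U=-V+ST$ gives \eqref{eq:info}.

If $Z$ is invariant then $B_z$ is uniform, so $\Phi(W_z,B_z)\ge\min_W\Phi(W,S)$. Every conditional law of $W$ is a mixture of functions of $S$, and entropy is concave, so some function $c$ attains the minimum. The variable $Z=V+c(S)$ is independent of $S$. Given $Z=z$ we have $-V=c(S)-z$, and the shift by $z$ does not change $\Phi$. \hfill$\square$

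\medskip
Thus an optimal harmonizer picks one plane $\{(t,c(s)+st):t\in F^k\}$ of each slope $s$, and makes these planes overlap as much as it can.

The functional $\Phi$ is additive when independent pairs $(W,B)$ are stacked on top of each other. Hence $G_{d+d'}\ge G_d+G_{d'}$, and $G_d/d\to R$ by Fekete's lemma.

\subsection{The Overlap of Planes}

Write $C=q^{k-1}(q^k+q-1)=q^{2k-1}(1+\rho)$.

\medskip\noindent\textbf{Proposition 2:} Given a function $c:F^{d\times k}\to F^d$ and weights $w_s\ge0$, let $m(t,v)=\sum_{s:\,c(s)+st=v}w_s$. Then
\begin{equation}\label{eq:overlap}
\sum_{t\in F^k}\sum_{v\in F^d}m(t,v)^{1+1/d}\le C\sum_s w_s^{1+1/d}.
\end{equation}
Equality holds when $c=0$ and all weights are $1$.

\medskip\noindent\textbf{Proof:} We build a nonzero determinant that vanishes to high order wherever planes meet, in the manner of the determinant method \cite{bp}. We use the Schwartz--Zippel lemma with multiplicities \cite[Lemma 8]{dkss}: every nonzero polynomial $\Delta$ in $k$ variables over $F$ satisfies
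\begin{equation}\label{eq:sz}
\sum_{t\in F^k}\mult(\Delta,t)\le q^{k-1}\deg\Delta .
\end{equation}
For a polynomial $P$ in $\xi=(\xi_1,\dots,\xi_d)$, the Hasse derivatives are defined by $P(\xi+\eta)=\sum_\alpha (D^\alpha P)(\xi)\,\eta^\alpha$. In particular $D^\alpha\xi^\beta=\binom{\beta}{\alpha}\xi^{\beta-\alpha}$.

Let $\sigma(j)$ be the least value of $|\gamma_1|+\dots+|\gamma_j|$ over $j$ distinct multi-indices in $\mathbb{Z}_{\ge0}^d$. There are $\binom{i+d-1}{d-1}$ multi-indices of degree $i$. So for fixed $x\ge0$ and $r\to\infty$,
\begin{equation}\label{eq:sigma}
j=(x+o(1))\frac{r^d}{d!}\quad\Longrightarrow\quad
\sigma(j)=\bigl(x^{1+1/d}+o(1)\bigr)\frac{d\,r^{d+1}}{(d+1)!}.
\end{equation}
Our matrices have one row for each pair $(s,\alpha)$ with $|\alpha|<r\,w_s^{1/d}$. Scanner $s$ has $\ell_s=(w_s+o(1))r^d/d!$ rows, and the sum of $|\alpha|$ over all rows is $\Sigma=\sum_s\sigma(\ell_s)$.

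\emph{A nonzero determinant.} Let $\tau=(\tau_1,\dots,\tau_k)$ be indeterminates. As in \cite{klss}, the points $s\tau$ form a grid $A^d$ over the field $F(\tau)$, where $A=\{a\cdot\tau:a\in F^k\}$ has $q^k$ elements. Let $\psi$ be the monic polynomial with simple roots at the elements of $A$ and no others. For each row index put
\[
P_{s,\alpha}(\xi)=\prod_{i=1}^d\frac{\psi(\xi_i)^{\alpha_i+1}}{\xi_i-(s\tau)_i},
\]
a polynomial in $\xi$ of degree at most $q^k(|\alpha|+d)$. Its lowest-order Taylor part at $s\tau$ is a nonzero multiple of $\eta^\alpha$. At every other grid point it vanishes to order greater than $|\alpha|$. So the square matrix $[(D^{\alpha'}P_{s,\alpha})(s'\tau)]$, with indices sorted by degree, is triangular with nonzero diagonal.

Expand each column polynomial into monomials. By multilinearity, some choice of one monomial $\xi^{\beta_j}$ per column gives
\[
\Delta_0(\tau)=\det\bigl[(D^\alpha\xi^{\beta_j})(s\tau)\bigr]_{(s,\alpha),j}\ne0,
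\qquad \sum_j|\beta_j|\le q^k\Sigma+O(r^d).
\]
Now define
\[
\Delta(\tau)=\det\bigl[(D^\alpha\xi^{\beta_j})(c(s)+s\tau)\bigr]_{(s,\alpha),j}\in F[\tau].
\]
If $\alpha\not\le\beta_j$, the entry is zero in both matrices. Otherwise it has degree at most $|\beta_j|-|\alpha|$, and its part of that degree is the corresponding entry for $\Delta_0$. So $\Delta_0$ is the leading form of $\Delta$. Hence $\Delta\neq0$ and
\begin{equation}\label{eq:deg}
\deg\Delta=\sum_j|\beta_j|-\Sigma\le(q^k-1)\Sigma+O(r^d).
\end{equation}

\emph{Its zeros.} Fix $t\in F^k$ and substitute $\tau=t+\zeta\omega$, with new indeterminates $\zeta$ and $\omega=(\omega_1,\dots,\omega_k)$. Then $\mult(\Delta,t)$ is the exponent of the largest power of $\zeta$ dividing $\Delta(t+\zeta\omega)$. If $c(s)+st=v$, Taylor expansion at $v$ gives, for every $P$,
\[
\zeta^{|\alpha|}(D^\alpha P)(v+\zeta s\omega)
=\sum_{\gamma\ge\alpha}\binom{\gamma}{\alpha}(s\omega)^{\gamma-\alpha}\,\zeta^{|\gamma|}(D^\gamma P)(v).
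\]
So row $(s,\alpha)$, multiplied by $\zeta^{|\alpha|}$, is an $F[\omega]$-linear combination of the vectors $\zeta^{|\gamma|}e_{v,\gamma}$, where $e_{v,\gamma}=\bigl((D^\gamma\xi^{\beta_j})(v)\bigr)_j$. Expand the determinant multilinearly in its rows. In a nonzero term, rows with the same $v$ must use distinct $\gamma$. Therefore
\[
\mult(\Delta,t)+\Sigma\ \ge\ \sum_v\sigma\Bigl(\sum_{s:\,c(s)+st=v}\ell_s\Bigr).
\]

\emph{Counting.} Sum over $t$ and use \eqref{eq:sz} and \eqref{eq:deg}:
\[
\sum_{t,v}\sigma\Bigl(\sum_{s:\,c(s)+st=v}\ell_s\Bigr)
\le\bigl(q^k+q^{k-1}(q^k-1)\bigr)\Sigma+O(r^d)=C\,\Sigma+O(r^d).
\]
Divide by $d\,r^{d+1}/(d+1)!$ and let $r\to\infty$. By \eqref{eq:sigma} this gives \eqref{eq:overlap}.

For $c=0$ and unit weights, $t=0$ contributes $q^{dk}q^k$ to the left side of \eqref{eq:overlap}, and every other $t$ contributes $q^{dk}q^{k-1}$. The total is $Cq^{dk}$. \hfill$\square$

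\medskip
For $k=1$, Proposition 2 is the dual form of the Kakeya maximal inequality of \cite{eot}, for non-horizontal lines. Dhar \cite{dhar} proved the maximal inequality with one extra factor of $2-1/q$, and remarked that the ideas of \cite{bc} would remove it. For $k\ge2$ we know of no earlier form of \eqref{eq:overlap} with the exact constant.

\subsection{A Ceiling, With or Without Correlation between $S$ and $Y$}

\noindent\textbf{Proposition 3:} Let $(U,T,S)$ have an arbitrary joint law, with $X=(S,U+ST)$ as before. Every representation satisfies
\begin{equation}\label{eq:master}
H(Y\mid Z)\ \ge\ H(S\mid Z)+(d+1)H(Y\mid X)-d\log C ,
\end{equation}
and $C$ is best possible for all $q,d,k$. In our uniform model this gives
\begin{equation}\label{eq:ceiling}
G_d\le d\log(1+\rho).
\end{equation}

\noindent\textbf{Proof:} It suffices to prove \eqref{eq:master} for constant $Z$ and every law. The general case follows by conditioning on $Z=z$ and averaging, since $H(Y\mid X,Z)=H(Y\mid X)$.

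We may also assume that $-V=c(S)$ for a fixed function $c$. To see this, generate $-V$ by applying an independent random function to $S$, and then draw $T$ from its law given $(S,V)$. Conditioning on the random function cannot increase $H(Y)$, and it leaves $H(S)$ and $H(Y\mid X)$ unchanged.

Now $H(Y\mid X)=H(T\mid S)$, and $Y$ is a relabelling of $(T,c(S)+ST)$. Let $p$ be the law of this pair, and take $w_s=\Pr(S=s)^{d/(d+1)}$. H\"older's inequality and Proposition 2 give
\[
\sum_{s,t}w_s\,p(t,c(s)+st)^{\frac1{d+1}}=\sum_{t,v}m(t,v)\,p(t,v)^{\frac1{d+1}}\le C^{\frac d{d+1}} .
\]
By Jensen's inequality under the law of $(S,T)$, the logarithm of the left side is at least
\[
H(S,T)-\tfrac d{d+1}H(S)-\tfrac1{d+1}H(Y).
\]
Multiplying by $d+1$ proves \eqref{eq:master}.

For equality, take $U,T,S$ independent, with $U$ and $S$ uniform. Let $T=0$ with probability $\pi=q/(q^k+q-1)$, let its other values be equally likely, and take $Z=V$. Then $H(S\mid Z)=dk\log q$ and $H(Y\mid X)=H(T)=\log(q^k+q-1)-\pi\log q$. Both sides of \eqref{eq:master} equal $H(T)+(1-\pi)d\log q$.

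In the uniform model, $H(Y)=(d+k)\log q$ and $H(Y\mid X)=k\log q$, and an invariant $Z$ has $H(S\mid Z)=dk\log q$. Substituting gives \eqref{eq:ceiling}. \hfill$\square$

\medskip
The uncertainty $H(Y\mid X)$ left by a single scan enters \eqref{eq:master} multiplied by $d+1$. This is how a few unknown amplitudes can erase most of an image. From here on we use only the uniform model.

\subsection{Harmonizers that Reach the Ceiling}

\noindent\textbf{Proposition 4:} For all $q$, $d$ and $k$:
\begin{enumerate}
\item[(a)] $G_d\ge d\rho\log2$.
\item[(b)] If $k\ge2$, then $G_d\ge d\rho\,\bigl(1-\frac{\log q}{q-1}\bigr)$.
\item[(c)] If $q=2$, then $G_d=d\,2^{-k}\log 2$.
\end{enumerate}

\noindent\textbf{Proof:} Since $G_d\ge dG_1$, we may take $d=1$ in (a) and (b). By Proposition 1, every function $c$ gives $G_1\ge q^{-k}\sum_t\delta_t$, where $\delta_t=\log q-H(c(S)+St)\ge0$.

(a) Use the parabola $c(s)=s_1^2$ of \cite{mt,ss}, and consider only $t=(t_1,0,\dots,0)$. For odd $q$, the map $s_1\mapsto s_1^2+t_1s_1$ is two-to-one except at one point, so $\delta_t=(1-1/q)\log2$. For even $q$ and $t_1\ne0$, it is additive with kernel $\{0,t_1\}$, so $\delta_t=\log2$. In both cases $\sum_t\delta_t\ge(q-1)\log2$.

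(b) Identify $(s_1,s_2)$ with an element $a$ of the field with $q^2$ elements, and let $c(s)=\nu(a)=a^{q+1}\in F$ be its norm. The norm takes the value $0$ once, and each other value $q+1$ times. It satisfies $\nu(a+b)=\nu(a)+\nu(b)+\operatorname{Tr}(ab^q)$, and every $F$-linear form in $a$ equals $\operatorname{Tr}(ab^q)$ for some $b$.

So for each $t=(t_1,t_2,0,\dots,0)$ there is a $b$ with $c(s)+st=\nu(a+b)-\nu(b)$. Hence
\[
\delta_t=(1-q^{-2})\log(1+1/q)-q^{-2}\log q .
\]
There are $q^2$ such $t$, and $\log(1+1/q)\ge1/(q+1)$. Therefore $\sum_t\delta_t\ge q-1-\log q$.

(c) By (a) and Proposition 1, it suffices to show $\Phi(W,S)\ge(1-2^{-k})d\log2$ for every $W$. We use induction on $k$, the case $k=0$ being trivial. Split off the last column, $S=(S',S_k)$. For $t'\in F^{k-1}$ and $Q=W+S't'$,
\[
H(Q)+H(Q+S_k)\ge H(Q,S_k)=d\log2+H(Q\mid S_k).
\]
Given $S_k$, the matrix $S'$ is still uniform. Averaging over $t'$ and applying the induction hypothesis gives $2\Phi(W,S)\ge(2-2^{1-k})d\log2$. \hfill$\square$

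\medskip
Together, Propositions 3 and 4 show that for every image size $d$,
\begin{align*}
(1-1/q)\log 2\ &\le\ G_d/d\ \le\ \log(2-1/q) &&(k=1),\\
q^{-k}(q-1-\log q)\ &\le\ G_d/d\ \le\ q^{-k}(q-1) &&(k\ge2).
\end{align*}
The ratio of the two sides tends to $1$ as $q\to\infty$, uniformly in $d$ and $k$.

\subsection{Cases with Partial Invariance}

In practice site information is penalized rather than forbidden, and \cite{mg} suggests that intermediate solutions are likely preferable. For our scanners the optimal trade-off is asymptotically a straight line.

\medskip\noindent\textbf{Proposition 5:} If $I(Z;S)=\theta H(S)$, then
\[
I(Y;Z)\le \theta\, d\log q+(1-\theta)\,dR .
\]
For each $\theta\in[0,1]$, some such $Z$ has $I(Y;Z)=\theta\,d\log q+(1-\theta)G_d$.

\medskip\noindent\textbf{Proof:} For the second claim, toss and report an independent coin. Release $X$ with probability $\theta$, and an optimal invariant representation otherwise.

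For the first claim, note that $H(S\mid Z)=(1-\theta)dk\log q$. By \eqref{eq:info}, it is enough to prove that every pair $(W,B)$ satisfies
\begin{equation}\label{eq:chord}
\Phi(W,B)\ge(\log q-R)\,\frac{H(B)}{k\log q}.
\end{equation}
We reduce to a uniform matrix by taking many copies and hashing them; compare \cite{gr} for $k=1$.

Both sides of \eqref{eq:chord} are additive under independent stacking. Both are unchanged if $B$ is replaced by $Bg$ with $g\in GL_k(F)$. Stacking one copy for each $g$, we may assume that the entropy of the restriction $B|_L$ to a subspace $L\subseteq F^k$ depends only on $\dim L$. Han's inequality for the columns then gives $H(B|_L)\ge(\dim L/k)H(B)$.

We may assume $H(B)>0$. Fix $0<a<H(B)/(k\log q)$. Let $(\bar W,\bar B)$ be a stack of $N$ independent copies, and let $\Lambda$ be a uniform matrix with $n=\lfloor aN\rfloor$ rows. If $\ker(b-b')=L$, then $\Pr(\Lambda b=\Lambda b')=q^{-n(k-\dim L)}$. Put $p_L(b)=\Pr(\bar B|_L=b|_L)$. Jensen's inequality bounds the mean relative entropy from the uniform law:
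\[
\E_\Lambda\, \mathrm{KL}(\Lambda\bar B\,\|\,\mathrm{unif})
\le\E\log\sum_Lq^{n\dim L}p_L(\bar B)
\le\sum_{L\ne0}\E\log\bigl(1+q^{n\dim L}p_L(\bar B)\bigr).
\]
For $L\neq0$, the logarithm of $q^{n\dim L}p_L(\bar B)$ is at most a sum of $N$ bounded i.i.d.\ terms with mean $a\dim L\log q-H(B|_L)<0$. It is always $O(N)$, and by Hoeffding's inequality it is $-\Omega(N)$ except with exponentially small probability. So the right side tends to $0$.

By Pinsker's inequality we can fix $\Lambda$ and couple $\Lambda\bar B$ to a uniform $n\times k$ matrix $S^*$ so that they differ with probability $o(1)$. Data processing, Fano's inequality and Proposition 1 give, in turn,
\[
N\Phi(W,B)\ge\Phi(\Lambda\bar W,\Lambda\bar B)\ge\Phi(\Lambda\bar W,S^*)-o(N)\ge n(\log q-R)-o(N).
\]
Divide by $N$, let $N\to\infty$, and let $a$ increase to $H(B)/(k\log q)$. \hfill$\square$

\medskip
Recall that $G_d=dR-o(d)$. So for every penalty $\lambda$, the objective $I(Y;Z)-\lambda I(Z;S)$ is maximized up to $o(d)$ either by full harmonization or by none.

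\subsection{Kakeya Sets}

A \emph{Kakeya set of rank $k$} in $F^n$ contains a translate of every $k$-dimensional subspace. Let $\kappa_n$ be the least size of such a set.

\medskip\noindent\textbf{Proposition 6:} For $n>k$ we have $\kappa_n\ge q^ne^{-G_{n-k}}\ge q^n(1+\rho)^{-(n-k)}$. For fixed $q$ and $k$, as $n\to\infty$,
\[
\kappa_n=q^n e^{-(R+o(1))n}.
\]

\noindent\textbf{Proof:} Put $d=n-k$. A Kakeya set $K\subseteq F^k\times F^d$ contains a plane $\{(t,c(s)+st)\}$ for every $s$. Hence
\[
\log|K|\ge H(T,c(S)+ST)=k\log q+\Phi(c(S),S)\ge n\log q-G_d .
\]
With \eqref{eq:ceiling} and $G_d\le dR$, this proves the lower bounds.

For the upper bound, fix any $d$ and an optimal $c$, and put $\phi=\Phi(c(S),S)=d\log q-G_d$. Let $n=dq^kN$. Cut a uniform $n\times k$ matrix $B$ into blocks $B_i$ of $d$ rows, and assign each $a\in F^k$ to $N$ of the blocks. On a block assigned $a$, set $W_i=c(B_i)+B_ia$.

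Then $W_i+B_it=c(B_i)+B_i(a+t)$. So for \emph{every} $t$, the vector $W+Bt$ has independent blocks with total entropy $n\phi/d$. By the law of large numbers, it lies with probability $1-o(1)$ in a set of $e^{n\phi/d+o(n)}$ typical values. Let $K'$ be the union of these $q^k$ sets.

With probability $1-o(1)$, the matrix $B$ has rank $k$ and $K'$ contains a translate of its column space. Given full rank, that space is uniformly distributed. So for large $n$, the set $K'$ contains translates of at least half of all $k$-dimensional subspaces.

We finish with the random rotation trick, as in \cite{klss}. For uniform $g\in GL_n(F)$, a given subspace has a translate in $gK'$ with probability at least $1/2$. There are at most $q^{nk}$ subspaces, so some union of $O(n)$ sets $gK'$ is a Kakeya set. Thus $\kappa_n\le q^ne^{-nG_d/d+o(n)}$. This extends to all $n$, since $K\times F$ is a Kakeya set whenever $K$ is. Now take the supremum over $d$. \hfill$\square$

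\medskip
Kopparty, Lev, Saraf and Sudan \cite{klss} proved $\kappa_n\ge q^n(1+\rho)^{-n}$. Combined with the construction above, their bound gives a second proof of \eqref{eq:ceiling}. Proposition 6 replaces their $n$ by $n-k$, which Bukh and Chao \cite{bc} had done for $k=1$.

The larger gain is in the other direction. For $k\ge2$ and large $q$, the product construction of \cite{klss} has exponent about $\rho/(2(k+1))$. Their ``universal set'' construction has exponent $q^{-k}\log q$. We obtain
\[
R=\bigl(1-O(q^{-1}\log q)\bigr)\rho\qquad\text{uniformly in }k\ge2,
\]
so the exponent of their lower bound is asymptotically the true one.

They ask \cite[Section 6]{klss} whether universal sets can be beaten for $k\ge2$, singling out $q=k=2$. By Proposition 4, universal sets have the optimal exponent if and only if $q=2$, because $(q-1)\log2>\log q$ for $q\ge3$. They also ask for the exponent in any one case other than $(q,k)=(2,1)$. Proposition 4(c) gives $\kappa_n=2^{(1-2^{-k}+o(1))n}$ for $q=2$ and every $k$. The argument for $q=2$ is elementary and may have been noticed before. We have not determined $R$ exactly for any fixed $q\ge3$.

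\section{Implications and Applications}

Checking the quality of each scanner does not certify that harmonization is safe. Each of our scanners captures a fraction $d/(d+k)$ of the label entropy, yet every invariant representation keeps less than a fraction $1/\log_2q$. With two or more bias fields, the invariant information per voxel tends to zero as the bit depth grows.

The same limit applies to the ``site-less'' images whose existence is questioned in \cite{mg}. A single scan narrows the clean image $U$ to at most $q^k$ candidates. Any invariant output has $I(U;Z)\le G_d$, and so leaves $H(U\mid Z)\ge d\log\bigl(q/(1+\rho)\bigr)$.

A loss of this size requires many scanners. The functional representation lemma gives an invariant $Z$ that determines $X$ once $S$ is known (see \cite{zamani}). For that $Z$,
\[
I(Y;Z)\ge I(Y;Z,S)-H(S)\ge I(Y;X\mid S)-H(S).
\]
So for encoders that know the site, the worst scanner bound can never be lowered by more than $H(S)$. For $k=1$ we have $H(S)=d\log q$, and our example lowers it by more than $(1-1/\log_2q)H(S)$. The example is therefore extremal to leading order.

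The model is idealized. Its arithmetic wraps around, and its clean images have no redundancy from which the amplitudes could be estimated. If they could be recovered from the scan, then $Z=Y$ would be invariant and lossless. In this model, measuring just $k$ more symbols per subject removes the entire cost of harmonization.

\subsection*{Broader Impacts}

These are mathematical results about an idealized model, and they should not be read as an assessment of any clinical system.

\begin{thebibliography}{99}
\bibitem{bp} E. Bombieri and J. Pila. The number of integral points on arcs and ovals. \emph{Duke Math. J.}, 59, 1989.
\bibitem{bc} B. Bukh and T.-W. Chao. Sharp density bounds on the finite field Kakeya problem. \emph{Discrete Analysis}, 2021:26.
\bibitem{dhar} M. Dhar. Maximal and $(m,\epsilon)$-Kakeya bounds over $\mathbb{Z}/N\mathbb{Z}$ for general $N$. arXiv:2209.11443.
\bibitem{dvir} Z. Dvir. On the size of Kakeya sets in finite fields. \emph{J. Amer. Math. Soc.}, 22, 2009.
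\bibitem{dkss} Z. Dvir, S. Kopparty, S. Saraf, and M. Sudan. Extensions to the method of multiplicities, with applications to Kakeya sets and mergers. \emph{SIAM J. Comput.}, 42, 2013. arXiv:0901.2529.
\bibitem{eot} J. Ellenberg, R. Oberlin, and T. Tao. The Kakeya set and maximal conjectures for algebraic varieties over finite fields. \emph{Mathematika}, 56, 2010.
\bibitem{gr} B. Green and I. Ruzsa. On the arithmetic Kakeya conjecture of Katz and Tao. \emph{Period. Math. Hungar.}, 78, 2019.
\bibitem{kolchinsky} A. Kolchinsky. A novel approach to the partial information decomposition. \emph{Entropy}, 24, 2022.
\bibitem{klss} S. Kopparty, V. F. Lev, S. Saraf, and M. Sudan. Kakeya-type sets in finite vector spaces. \emph{J. Algebraic Combin.}, 34, 2011. Cited from arXiv:1003.3736.
\bibitem{mt} G. Mockenhaupt and T. Tao. Restriction and Kakeya phenomena for finite fields. \emph{Duke Math. J.}, 121, 2004.
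\bibitem{mg} D. Moyer and P. Golland. Harmonization and the worst scanner syndrome. arXiv:2101.06255.
\bibitem{ss} S. Saraf and M. Sudan. An improved lower bound on the size of Kakeya sets over finite fields. \emph{Anal. PDE}, 1, 2008.
\bibitem{sz} Y. Shany and R. Zamir. A lower bound on the average entropy of a function determined up to a diagonal linear map on $\mathbb{F}_q^n$. arXiv:1105.3793.
\bibitem{zamani} A. Zamani, B. Rodr\'iguez-G\'alvez, and M. Skoglund. On information theoretic fairness: compressed representations with perfect demographic parity. arXiv:2408.13168.
\bibitem{zhao} H. Zhao, C. Dan, B. Aragam, T. Jaakkola, G. Gordon, and P. Ravikumar. Fundamental limits and tradeoffs in invariant representation learning. \emph{J. Mach. Learn. Res.}, 23, 2022.
\end{thebibliography}

\end{document}
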